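# THE PRICE OF AN UNKNOWN MIRROR MAP IN QUARTIC RELATIVELY SMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated mirror descent can solve quartically regularized problems on which gradient descent diverges. It relies on information that gradient methods lack: the orthonormal basis in which the proximity function separates. We determine what this information is worth. Consider costs with a fixed condition number relative to $\frac12\|w\|_2^2+\frac14\|w\|_4^4$, with initial point and minimizer of norm at most $R$. Mirror descent halves the optimality gap in $O(1)$ rounds of gradient evaluations. Without the basis, $\Theta(\log R)$ rounds are necessary and sufficient. The lower bound holds in dimension $\lfloor\sqrt R\rfloor$, for randomized algorithms with up to $R^{1/8}$ evaluations per round. The matching algorithm is deterministic, works in every dimension, and uses $O(\log R)$ evaluations per round. It employs exact arithmetic and very distant query points. If queries must instead stay within $\sqrt R/10$ of the initial point, the lower bound rises to $R^{\Omega(1)}$, already for condition number 3.

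***Index Terms*—** Relative smoothness, mirror descent, federated learning, lower bounds, rotation invariance.

## 1. INTRODUCTION AND RELATED WORKS

Suppose that $K$ agents hold local costs $J_k:\mathbb R^M\to\mathbb R$ and seek:

$$w^o\triangleq\arg\min_w J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w)\tag{1}$$

Write $D_h(y,x)=h(y)-h(x)-\nabla h(x)^{\mathsf T}(y-x)$. The cost is $\delta$-smooth and $\nu$-strongly convex relative to $h$ if $\nu D_h\le D_J\le\delta D_h$ [2, 3]. We set $\kappa\triangleq\delta/\nu$. Jegnell and Vlaski [1] prove that federated mirror descent then converges linearly, up to a noise floor. They illustrate the result on regularized least squares, using:

$$h(w)=\tfrac12\|w\|_2^2+\tfrac14\|w\|_4^4\tag{2}$$

In their experiment, federated averaging diverges from a distant initialization, while mirror descent does not.

This advantage is independent of the scale of the problem. The quartic term contributes $\frac14(x-y)^2(x^2+2xy+3y^2)$ per coordinate to $D_h(x,y)$. Since $11x^2+6xy+y^2\ge0$, it follows that:

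$$D_h(w^o,w)\le4D_h(w,w^o)\le\tfrac4\nu\big(J(w)-J(w^o)\big)\tag{3}$$

Mirror descent with exact gradients and step-size $1/\delta$ satisfies $J(w_i)-J(w^o)\le\delta D_h(w^o,w_0)/i$ [3]. It therefore halves the gap in $\lceil8\kappa\rceil$ steps from any starting point.

The two schemes compared in [1] do not have the same information, however. Mirror descent is told the coordinates in which (2) separates. Federated averaging commutes with rotations, as do its variants with momentum, norm clipping or line search. We ask how far the guarantee of [1] survives when those coordinates are withheld. We show that every algorithm must then slow down as the scale $R$ grows, and that the unavoidable factor is only $\log R$.

### 1.1. Optimization Without a Mirror Map

The lower bounds for relative smoothness in [4, 5] rule out acceleration for algorithms that have access to the proximity function. Without such access, one can treat $J$ as an ordinary smooth cost on a ball of radius $R$. Accelerated projected gradient descent [6] then halves the gap in $O(\sqrt\kappa R)$ steps. Analyses under generalized smoothness [7, 8] also pay a power of the local curvature. We know of no earlier bound for our problem that is subpolynomial in $R$.

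The closest work is that of Kelner et al. [9], on sums of non-interacting smooth components in unknown orthogonal subspaces. Their complexity is roughly the product of the square roots of the components' condition numbers. It remains polynomial when the curvatures fill a whole interval, as they may here. Our costs need not be separable, either.

Several of our tools have precedents. Iterated gradient maps expose hidden bases in tensor and function decomposition [10, 11]. We borrow that mechanism, but never recover a basis vector. The lower bound uses polynomial degree arguments [12, 13] and random rotations [14]. Lemma 2 is an elementary Beurling-type estimate [15]; a related estimate for unions of intervals appears in [9].

## 2. PROBLEM AND ALGORITHM FORMULATION

Let $h_U(w)=h(Uw)$, where $U$ is orthogonal. We call the entries of $Uw$ the *hidden coordinates* of $w$. A *basis-free* algorithm knows $M,\nu,\delta,R$ and an initial point $w_0$, but not $U$. In each *round*, it submits a batch of points and receives $J$ and $\nabla J$ at each of them. Between rounds it may compute and randomize arbitrarily. Sequential local gradient steps count as separate rounds.

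Our algorithm uses a cost as a substitute for the mirror map. Take $F=J/\nu$ for now. For a large scalar $t$, define:

$$\mathrm{Cube}(v)\triangleq\frac{\nabla F(tv)-\nabla F(0)}{t^3},\qquad \mathrm{Mul}(v,u)\triangleq\frac{\nabla F(tv+u)-\nabla F(tv)}{3t^2}\tag{4}$$

Up to distortions by a factor $\kappa$, the first probe cubes each hidden coordinate, and the second multiplies $u$ by $\mathrm{diag}(v^2)$. We combine them into three routines.

**Clipping.** Let $\varrho=1-\frac1{4\kappa}$, and let $X$ be a known bound on the hidden coordinates of $x$. For a level $\lambda>0$, take the least integer $n\ge0$ with $\lambda\varrho^{-n}\ge X$. Then $\mathrm{Clip}_\lambda(x)$ is the result of:

$$x\leftarrow x-\frac{\mathrm{Cube}(x)}{4\kappa\ell^2},\qquad\ell=\lambda\varrho^{-n},\ \lambda\varrho^{-n+1},\ \ldots,\ \lambda\varrho^{-1}\tag{5}$$

**Masking.** The routine $\mathrm{Mask}_\zeta(x,x';u)$ erases the hidden coordinates of $u$ on which $x$ or $x'$ is large. Set $\Gamma=12\kappa$, $N_0=\lceil288\kappa^2\rceil$ and $n=\lceil\log_2(1/\zeta)\rceil$. Let $b$ be the least integer power of $1/\varrho$ with $b\ge4N_0$. Let $p$ be the least power of 3 with $2^p\ge b^n$.

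1. Apply Cube $\log_3p$ times to $\mathrm{Clip}_\Gamma(x)/(2\sqrt\kappa)$, and call the result $z$.
2. Compute $v_l=b^{-l}\mathrm{Clip}_{b^l}(z)$ for $l=1,\ldots,n$. A single pass of (5) visits all these levels. Obtain $z'$ and $v_l'$ from $x'$ in the same way.
3. Set $y=u$. For $l=1,\ldots,n$, run $N_0$ steps of (6), and then replace $y$ by the average of the $N_0$ points at which these steps began. Return the final $y$.

$$y\leftarrow y-\frac{\mathrm{Mul}(v_l,y)+\mathrm{Mul}(v_l',y)}{2\kappa}\tag{6}$$

**Descent step.** Given $w$ and a gradient estimate $\widehat{\nabla J}$, set:

$$g=\frac{\widehat{\nabla J}}\nu,\quad S=2+\|w\|+\|g\|,\quad\tau=S^{-3},\quad\zeta=\frac{S^{-6}}{400\kappa^2},\quad A=4\kappa^{5/2}\Gamma^3$$

If $g=0$, return $w$. Otherwise compute, in parallel for all $\lambda\in\{1,2,4,\ldots\}$ below $2S$:

$$v_\lambda=\frac1\tau\,\mathrm{Clip}_\tau\!\left(\mathrm{Mask}_\zeta\Big(\frac w\lambda,\frac g{\lambda^3};\frac g{\|g\|}\Big)\right),\qquad d_\lambda=\mathrm{Clip}_{A\lambda}\!\left(\frac{\mathrm{Mul}(v_\lambda,g)}{\lambda^2}\right)\tag{7}$$

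With a step-size $\mu$, return:

$$w^+=w-\mu d,\qquad d=\mathrm{Clip}_{\tau\|g\|}(g)+\sum_\lambda d_\lambda\tag{8}$$

These routines use only gradients, norms and linear combinations, so they are basis-free.

## 3. ANALYSIS

### 3.1. Modeling Conditions

**Assumption 1 (Hidden Quartic Geometry).** *The cost $J$ is twice continuously differentiable and, for some orthogonal $U$ and all $w$:*

$$\nu\nabla^2h_U(w)\preceq\nabla^2J(w)\preceq\delta\nabla^2h_U(w)\tag{9}$$

For $U=I$, this is the Hessian form of Assumption 2 in [1], with proximity function (2).

**Assumption 2 (Scale).** *We have $\|w_0\|\le R$ and $\|w^o\|\le R$, where $R\ge2$.*

An output $\widehat w$ *halves the gap* if $J(\widehat w)-J(w^o)\le\frac12(J(w_0)-J(w^o))$.

### 3.2. Lower Bound

**Theorem 1 (Cost of Not Knowing the Basis).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $R$ and $M=\lfloor\sqrt R\rfloor$. Consider any randomized basis-free algorithm with at most $R^{1/8}$ queries per round.*

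*(a) If it uses at most $c\ln R$ rounds, there is an instance satisfying Assumptions 1 and 2, with $\nu=\delta=1$, on which it fails to halve the gap with probability at least $0.9$.*

*(b) If it uses at most $R^c$ rounds and only queries points within distance $\sqrt R/10$ of $w_0$, the same conclusion holds with $\nu=2/3$ and $\delta=2$.*

*Proof.* Appendix A. □

The failure probability of a method that commutes with rotations does not depend on $U$. For such a method, the theorem holds with $U=I$, which is the setting of [1].

### 3.3. Convergence Analysis

**Theorem 2 (Basis-Free Descent).** *For each $\kappa\ge1$ there are constants $\mu,c_\kappa,C_\kappa>0$ with the following property. Let $J$ satisfy Assumption 1 with $\delta/\nu\le\kappa$. Let $F$ satisfy it with the same $U$ and constants $(1,\kappa)$. Then step (8) takes at most $C_\kappa\ln S$ rounds, each with at most $C_\kappa\ln S$ evaluations of $\nabla F$. If $t$ exceeds a threshold depending only on $\kappa,M,\|w\|$ and $\|g\|$, then:*

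$$J(w^+)-J(w^o)\le(1-c_\kappa)\big(J(w)-J(w^o)\big)+\frac2\nu\big\|\widehat{\nabla J}-\nabla J(w)\big\|^2\tag{10}$$

*Proof.* Appendix B. □

**Corollary 1 (Tight Round Complexity).** *Fix $\kappa$, and let $0<\varepsilon\le1/2$. Under Assumptions 1 and 2, a deterministic basis-free algorithm multiplies the gap by at most $\varepsilon$ in $O(\log R\,\log(1/\varepsilon))$ rounds of $O(\log R)$ queries, in any dimension. With a budget of $R^{1/8}$ queries per round, the worst-case number of rounds needed to halve the gap is $\Theta(\log R)$.*

*Proof.* Iterate (8) with exact gradients and $F=J/\nu$. The initial gap is $O(\delta R^4)$ and never increases. By strong convexity, $S$ therefore stays below a polynomial in $\kappa$ and $R$. Now apply Theorem 2. The lower bound is Theorem 1(a), after rescaling the cost. □

Theorem 2 also accommodates partial participation. The noise condition of [1] bounds the conditional mean-square gradient error by $2\beta^2D_{h_U}(w^o,w)+\sigma^2$. If $\beta^2\le c_\kappa\nu^2/32$, then (3) and (10) give:

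$$\mathbb EJ(\boldsymbol w_i)-J(w^o)\le\Big(1-\frac{c_\kappa}2\Big)^i\big(J(w_0)-J(w^o)\big)+\frac{4\sigma^2}{c_\kappa\nu}\tag{11}$$

Sampling more agents reduces both $\beta^2$ and $\sigma^2$. The probes (4) must still be exact, but $F$ need not be the aggregate cost.

## 4. EXAMPLE

The local costs in the experiment of [1] have the form:

$$J_k(w)=\tfrac12\|b_k-A_kw\|^2+\tfrac{\rho_1}2\|w\|_2^2+\tfrac{\rho_2}4\|w\|_4^4\tag{12}$$

For $\rho_1,\rho_2>0$, each $J_k$ satisfies Assumption 1 with its own constants. After enlarging $\kappa$ if necessary, a multiple of one $J_k$ can serve as $F$. That agent can then compute (8) without further communication.

The hard instances for Theorem 1(a) belong to the same family. Choose $a\in\mathbb R^M$, let powers act entrywise, and give every agent $A_k=I/\sqrt2$, $b_k=\sqrt2a^3$, $\rho_1=\frac12$ and $\rho_2=1$. Up to a constant, the cost is:

$$G(x)=\sum_{j=1}^M\varphi_j(x_j),\qquad\varphi_j'(x)=x+x^3-a_j^3\tag{13}$$

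We start at $x=a$. One mirror step with unit step-size reaches the minimizer. For large $a_j$, that step moves coordinate $j$ by about $-1/(3a_j)$.

A basis-free algorithm, in contrast, can only build polynomials in $a_j$, and each round at most triples their degree. If the $a_j$ are spread over many scales, a low-degree polynomial misses the reciprocal on most coordinates. Appendix A makes this precise for adaptive, randomized algorithms.

## 5. CONCLUSION

For the quartic proximity function of [1] and a fixed condition number, knowing the basis saves a factor $\Theta(\log R)$ in the rounds needed to halve the gap. Against methods that only query near their starting point, the saving is polynomial in $R$.

The match concerns rounds and constant-factor progress. The total number of evaluations per halving lies between $\Omega(\log R)$ and $O(\log^2R)$. We have not determined the optimal dependence on $\kappa$ or $\varepsilon$. The upper bound is a statement about oracle complexity: it assumes exact arithmetic, and the threshold for $t$ comes from a compactness argument.

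## A. PROOF OF THEOREM 1

**The instances.** Draw $\ln a_1,\ldots,\ln a_M$ independently and uniformly from $[\frac12\ln R,\frac34\ln R]$. Draw $U$ independently and uniformly from the orthogonal group. Set $J(w)=G(Uw)$ and $w_0=U^{\mathsf T}a$.

For part (a), $G$ is given by (13). For part (b), keep $\varphi_j'(a_j)=a_j$, but set:

$$\varphi_j''(x)=\begin{cases}1+3a_j^2,&|x-a_j|\le a_j/10\\1+3x^2,&|x-a_j|\ge a_j/5\end{cases}$$

In between, interpolate continuously by convex combinations of the two expressions. Then $\varphi_j''(x)/(1+3x^2)\in[1.2^{-2},0.8^{-2}]\subset[2/3,2]$. The hidden coordinates of every query allowed in (b) lie in the inner zone, where:

$$\varphi_j'(x)=a_j+(1+3a_j^2)(x-a_j)\tag{14}$$

In both cases the following hold, uniformly in $a_j$ as $R\to\infty$. The minimizer of $\varphi_j$ is $x_j^o=a_j-(1+o(1))/(3a_j)$, and $\varphi_j''=(1+o(1))3a_j^2$ on $[a_j-1,a_j+1]$. Hence $\|w^o\|\le\|w_0\|\le\sqrt MR^{3/4}\le R$, and each coordinate contributes $(1+o(1))/6$ to the initial gap.

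Let $\widehat x=U\widehat w$ be the output in hidden coordinates. Call coordinate $j$ *served* if:

$$\big|1-3a_j(a_j-\widehat x_j)\big|\le0.9\tag{15}$$

An unserved coordinate has $|\widehat x_j-x_j^o|\ge(0.9-o(1))/(3a_j)$. By convexity, it contributes at least $(0.81-o(1))/6$ to the final gap. Since $0.8\cdot0.81>1/2$, it suffices to show that, with probability $1-o(1)$, at most $0.2M$ coordinates are served.

**Reduction to polynomials.** Fix the algorithm's random seed. Let it use $T$ rounds, and pad each round to $\lfloor R^{1/8}\rfloor$ queries. List the queries, followed by the output, as $w_1,\ldots,w_Q$. Write $x_q=Uw_q$.

**Lemma 1.** *The run can be coupled with independent standard Gaussian vectors $\gamma_1,\ldots,\gamma_Q$, independent of $a$, so that each $x_q$ lies in the span of $a$, the Gaussian vectors, and the gradients $\nabla G(x_{q'})$ from earlier rounds.*

*Proof.* Reveal $a$, and expose $U$ on a growing subspace $W$, initially $\mathrm{span}(w_0)$. By invariance, the conditional law of $U$ is always uniform among orthogonal matrices with the exposed restriction to $W$.

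Process the queries in order. If $w_q\notin W$, let $e$ be its normalized component orthogonal to $W$. Then $Ue$ is uniform on the unit sphere of $(UW)^\perp$. Generate it as the normalized projection of the fresh vector $\gamma_q$ onto that space, and add $e$ to $W$.

At the end of a round, expose the preimages of its gradients $\nabla G(x_q)$ and add them to $W$. The exposed data then determine all the answers, including function values. Throughout, $UW$ stays in the asserted span. □

Collect the coefficients of these linear combinations in $\theta\in\mathbb R^N$, where $N=Q(2Q+1)$. Let $\xi_j\in\mathbb R^Q$ collect the $j$-th entries of the Gaussian vectors. Both (13) and (14) act coordinatewise. There is thus one fixed polynomial $P$ such that:

$$\widehat x_j=P(\theta;a_j,\xi_j)\quad\text{for all }j\tag{16}$$

In case (a), its degrees in $a_j$ and $\theta$ are at most $3^T$ and $3^{T+1}$. In case (b), they are at most $2T+1$ and $T+1$. The vector $\theta$ may depend on all the data, so we will need a bound that is uniform in $\theta$.

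**Lemma 2.** *If $r$ is a polynomial of degree at most $D$ with $r(0)=1$, then $\{u\in\mathbb R:|r(e^u)|\le0.9\}$ has measure at most $600\ln(1+D)$.*

*Proof.* Let $e^{u_l}$ be the moduli of the roots, listed with multiplicity. Factoring $r$ gives:

$$\ln|r(e^u)|\ge\sum_l(u-u_l)_++\sum_l\ln\big(1-e^{-|u-u_l|}\big)\tag{17}$$

Put $n(u)=1+\#\{l:u_l\le u\}$ and $\eta=1/100$. Call $u$ *regular* if $\ln n(u+s)-\ln n(u-s)\le\eta s$ for all $s>0$.

By the Hardy–Littlewood inequality, the centered maximal function of a measure of mass $m$ exceeds $\alpha$ on a set of measure at most $3m/\alpha$. The measure $d\ln n$ has mass at most $\ln(1+D)$. Taking $\alpha=\eta/2$, the irregular points have measure at most $600\ln(1+D)$.

Now let $u$ be regular. At most $n(u)(e^{\eta s}-1)$ roots satisfy $|u-u_l|<s$. Since $e^{\eta s}-1\le2\eta(e^{s/2}-1)$, the second sum in (17) is at least:

$$-n(u)\int_0^\infty\frac{e^{\eta s}-1}{e^s-1}\,ds\ge-2\eta\,n(u)\int_0^\infty e^{-s/2}ds=-0.04\,n(u)$$

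If $n(u)=1$, this gives $|r(e^u)|\ge e^{-0.04}>0.9$. If $n(u)\ge2$, the first sum is at least $n(u-1)-1\ge(e^{-\eta}-\frac12)n(u)$, and so $|r(e^u)|>1$. □

Fix $\theta$ and $\xi_j$, and apply Lemma 2 to the scalar polynomial $r(a)=1-3a(a-P(\theta;a,\xi_j))$. Coordinate $j$ is served with probability at most $2400\ln(1+D)/\ln R$. Here $D\le3^T+1$ in case (a), and $D\le2T+2$ in case (b). For a sufficiently small $c\le1/16$ and large $R$, this probability is at most $0.1$ in both cases.

**Uniformity in $\theta$.** We use two published results.

- If $m\ge N$, then $m$ real polynomials of degree at most $D'$ in $N$ variables realize at most $(8eD'm/N)^N$ sign patterns, zeros included [16, 17].
- Suppose a family of events cuts at most $\Pi$ subsets from any $2M$ points. Over $M\ge2/\epsilon^2$ independent, identically distributed samples, all its empirical frequencies are within $\epsilon$ of their probabilities, except with probability at most $4\Pi e^{-M\epsilon^2/8}$ [18].

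Our samples are the pairs $(a_j,\xi_j)$, and our events are (15), indexed by $\theta$. At each sample, (15) is a sign condition on $0.81-r^2$. This is a polynomial in $\theta$ of degree at most $R$.

Since $Q=O(R^{3/16})$, we have $N=O(R^{3/8})$ and $\ln\Pi=O(R^{3/8}\ln R)=o(M)$. Take $\epsilon=0.1$. With probability $1-o(1)$, no $\theta$ serves more than $0.2M$ coordinates.

This bound is uniform in the seed. Averaging over the seed yields a fixed pair $(a,U)$ on which the algorithm fails with probability at least $0.9$. □

## B. PROOF OF THEOREM 2

We work in hidden coordinates and divide $J$ by $\nu$, so that $U=I$ and $\nu=1$. Products of vectors are entrywise. The letter $C$ and the $O(\cdot)$ notation hide constants depending only on $\kappa$.

Call an execution *ideal* if each probe returns:

$$\mathrm{Cube}(v)_j=\theta_jv_j^3,\qquad1\le\theta_j\le\kappa\tag{18}$$

$$\mathrm{Mul}(v,u)=Bu,\qquad B=B^{\mathsf T},\quad\mathrm{diag}(v^2)\preceq B\preceq\kappa\,\mathrm{diag}(v^2)\tag{19}$$

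The factors $\theta_j$ and the matrix $B$ may change arbitrarily between calls. Lemmas 3–5 concern ideal executions. We then pass to finite $t$.

**Lemma 3 (Clipping).** *The routine $z=\mathrm{Clip}_\lambda(x)$ uses $O(\ln(2+X/\lambda))$ probes. Each $z_j$ has the sign of $x_j$, and:*

$$\frac{\min(|x_j|,\lambda)}{3\sqrt\kappa}\le|z_j|\le\min(|x_j|,\lambda),\qquad|x_j-z_j|\le\frac{2\sqrt\kappa\,x_j^2}\lambda\tag{20}$$

*Proof.* Consider one nonzero coordinate with $|x|\le\ell$. A step of (5) multiplies it by a factor in $[3/4,1]$. The map $x\mapsto x-x^3/(4\kappa\ell^2)$ increases on $[0,\ell]$, so $|x^+|\le\varrho\ell$. Induction proves the sign claim and the upper bound.

Since $(1-y)^{-2}\le1+4y$ on $[0,1/4]$, we also have $(x^+)^{-2}\le x^{-2}+\ell^{-2}$. Summing over the levels gives $z^{-2}\le x^{-2}+4\kappa\lambda^{-2}$. Hence $1/|z|\le1/|x|+2\sqrt\kappa/\lambda$, which implies the other two bounds. □

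**Lemma 4 (Masking).** *Let $\zeta\le1/2$, $\|u\|\le1$ and $\|x\|_\infty,\|x'\|_\infty\le1/\zeta$. Then $y=\mathrm{Mask}_\zeta(x,x';u)$ uses $O(\ln(1/\zeta))$ probes, has $\|y\|\le1$, and satisfies:*

$$\begin{aligned}|y_j-u_j|&\le\zeta&&\text{if }\max(|x_j|,|x_j'|)\le1\\|y_j|&\le\zeta&&\text{if }\max(|x_j|,|x_j'|)\ge\Gamma\end{aligned}\tag{21}$$

*Proof.* One cubing gives $|z_j|^3\le|z_j^+|$ and $\sqrt\kappa|z_j^+|\le(\sqrt\kappa|z_j|)^3$. By (20), the vector $z$ from step 1 therefore satisfies:

- $|z_j|\le2^{-p}$ if $|x_j|\le1$;
- $|z_j|\ge2^p$ if $|x_j|\ge\Gamma$;
- $|z_j|\le(6\kappa)^p$ for every $j$.

The same holds for $z'$. Since $p=O(n)$, the last bound shows that step 2 takes $O(n)$ probes. So do steps 1 and 3.

For $l=0,\ldots,n$, define the vector $\chi_l=\min(1,b^{-l}\max(|z|,|z'|))$. By (19) and (20), each step (6) of stage $l$ has the form $y^+=(I-B)y$, where:

$$\frac{\mathrm{diag}(\chi_l^2)}{18\kappa^2}\preceq B\preceq\mathrm{diag}(\chi_l^2)\preceq I\tag{22}$$

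In particular, $\|y\|\le1$ throughout.

Put $\omega=\chi_{l-1}$, $V=\|\omega y\|^2$ and $e=(1-\omega^2)y$. Wherever $e_j\ne0$, we have $\chi_{l,j}=\omega_j/b$. Thus $e^{\mathsf T}Be\le V/b^2$. Using $\|\omega By\|^2\le y^{\mathsf T}By$, we obtain:

$$\begin{aligned}V^+&\le V-y^{\mathsf T}By+2e^{\mathsf T}By\\&\le V-\tfrac12y^{\mathsf T}By+2e^{\mathsf T}Be\\&\le\Big(1+\frac2{b^2}\Big)V-\frac{\|\chi_ly\|^2}{36\kappa^2}\end{aligned}\tag{23}$$

Let $V_0$ be the value at the start of the stage. Because $b\ge4N_0$, we have $V\le2V_0$ during the stage. Summing (23) then bounds the sum of the $N_0$ values $\|\chi_ly\|^2$ by $72\kappa^2V_0$. By convexity, the average $\bar y$ satisfies $\|\chi_l\bar y\|^2\le V_0/4$.

After $n$ stages, $\|\chi_ny\|\le2^{-n}\le\zeta$. This proves the second line of (21), since $\chi_{n,j}=1$ on those coordinates.

For a coordinate in the first line, each step changes $y_j$ by at most $\sqrt{B_{jj}}\sqrt{y^{\mathsf T}By}\le2^{-p}$. The total change is at most $nN_0b^{-n}\le2^{-n}\le\zeta$. □

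To measure progress, define:

$$m_j=\max\big(1,|w_j|,|g_j|^{1/3}\big),\qquad E=\sum_j\frac{g_j^2}{m_j^2},\qquad\Psi(d)=\sum_j\big(m_j^2d_j^2+d_j^4\big)\tag{24}$$

Note that $m_j\le S$, and so $\|g\|^2\le S^2E$.

**Lemma 5 (Direction).** *For $g\ne0$, the vector $d$ in (8) satisfies:*

$$g^{\mathsf T}d\ge\frac E{120\kappa},\qquad\Psi(d)\le CE\tag{25}$$

*Proof.* Let $H_\lambda=\{j:m_j\ge\Gamma\lambda\}$ and $I_+=\{j:|g_j|\ge2\tau\|g\|\}$. Lemmas 3 and 4 give:

- $|v_{\lambda,j}|\le1$ for every $j$;
- $|v_{\lambda,j}|\le\zeta/\tau$ for $j\in H_\lambda$;
- $|v_{\lambda,j}|\ge1/(3\sqrt\kappa)$ for $j\in I_+$ with $m_j\le\lambda$.

Put $E_\lambda=\|v_\lambda g\|^2/\lambda^2$. There are fewer than $2S$ levels, and every $j$ has a level with $m_j\le\lambda<2m_j$. Consequently:

$$\frac1{36\kappa}\sum_{j\in I_+}\frac{g_j^2}{m_j^2}\le\sum_\lambda E_\lambda\le\frac43\Gamma^2E+2S\Big(\frac\zeta\tau\Big)^2\|g\|^2\le CE\tag{26}$$

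Let $z_\lambda=\mathrm{Mul}(v_\lambda,g)/\lambda^2$. From (19) and the Cauchy–Schwarz inequality for $B$:

$$g^{\mathsf T}z_\lambda\ge E_\lambda,\qquad\lambda^2\|z_\lambda\|^2\le\kappa^2E_\lambda\tag{27}$$

$$\sum_\lambda\big\|z_\lambda|_{H_\lambda}\big\|\le2S\kappa\frac\zeta\tau\|g\|=\frac{\|g\|}{200\kappa S^2}\tag{28}$$

*Correlation.* Outside $H_\lambda$, we have $|g_j|\le\Gamma^3\lambda^3$. By (20) and (27), clipping these coordinates reduces $g^{\mathsf T}z_\lambda$ by at most:

$$\Gamma^3\lambda^3\cdot\frac{2\sqrt\kappa}{A\lambda}\|z_\lambda\|^2\le\frac{E_\lambda}2$$

By (28), clipping on the sets $H_\lambda$ loses at most $E/(200\kappa)$ in total.

Next, let $d_*=\mathrm{Clip}_{\tau\|g\|}(g)$. Every product $g_jd_{*,j}$ is nonnegative, and it is at least $g_j^2/(6\sqrt\kappa)$ for $j\notin I_+$. Combining these facts with (26) gives $g^{\mathsf T}d\ge(\frac1{72}-\frac1{200})E/\kappa\ge E/(120\kappa)$.

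*Size.* Write $d=d_*+d'+d''$. Here $d''$ sums the parts of the $d_\lambda$ on $H_\lambda$, and $d'$ sums their remaining parts. It suffices to bound $\Psi$ on each of the three terms.

For $d_*$, a coordinate with $m_j=1$ contributes at most $2g_j^2$. At most $S^2$ coordinates have $m_j>1$, and each contributes at most $2S^2\tau^2\|g\|^2$. Thus $\Psi(d_*)\le4E$.

For $d''$, (28) gives $\|d''\|\le\min(1,\sqrt E/S)$. Thus $\Psi(d'')\le2E$.

For $d'$, put $\alpha_j=(\sum_\lambda\lambda^2d_{\lambda,j}^2)^{1/2}$. Then $\sum_j\alpha_j^2\le CE$ by (26) and (27). Summing geometric series gives:

$$|d_j'|\le\sum_{\lambda>m_j/\Gamma}\frac{\alpha_j}\lambda\le\frac{2\Gamma\alpha_j}{m_j},\qquad|d_j'|\le\sum_\lambda\min\Big(A\lambda,\frac{\alpha_j}\lambda\Big)\le4\sqrt{A\alpha_j}$$

The first bound controls the quadratic part of $\Psi(d')$, and the second its quartic part. Hence $\Psi(d')\le CE$. □

**Number of rounds.** For the three clippings in (7) and (8), use the bounds $X=1$, $X=\kappa S$ and $X=\|g\|$, respectively. By Lemmas 3 and 4, each of the $O(\ln S)$ parallel branches makes $O(\ln S)$ probes. Each probe consists of two simultaneous gradient evaluations.

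**Passage to finite $t$.** The key point is that (9) controls $\nabla F$ coordinate by coordinate at large scale, even though $F$ is not separable. Let $v'$ be $v$ with its $j$-th entry set to zero. Integrating $\partial_j^2F$ along that coordinate gives:

$$\partial_jF(tv)-\partial_jF(tv')=\theta_j(tv_j+t^3v_j^3),\qquad1\le\theta_j\le\kappa\tag{29}$$

On the segment from $0$ to $tv'$, the $j$-th coordinate vanishes, so $\partial_j^2F\le\kappa$ there. The Cauchy–Schwarz inequality for the positive definite matrix $\nabla^2F$ yields:

$$|\partial_jF(tv')-\partial_jF(0)|\le\kappa\sqrt{t^2\|v\|^2+3t^4\|v\|^4}\tag{30}$$

Thus (18) holds up to an error $O(1/t)$, uniformly over admissible $F$ and bounded $v$.

Similarly, $\mathrm{Mul}(v,u)=B_tu$, where $B_t=(3t^2)^{-1}\int_0^1\nabla^2F(tv+su)\,ds$. By (9), $D_t\preceq B_t\preceq\kappa D_t$ for diagonal matrices $D_t$ that converge to $\mathrm{diag}(v^2)$, uniformly on bounded inputs.

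Fix $\kappa,M,\|w\|$ and $\|g\|>0$. These determine the finite sequence of probes and all its coefficients. We claim that, for all sufficiently large $t$, (25) holds with each constant relaxed by a factor of two, for all admissible $F,w,g$.

Otherwise, take counterexamples with $t\to\infty$. Pass to a subsequence along which $w$ and $g$ converge. Then, probe by probe, pass to further subsequences along which the factors $\theta_j$ or the matrices $B_t$ converge. The limit is an ideal execution. Since $E$ is continuous and positive, and $\Psi$ is jointly continuous, this limit violates Lemma 5. The claim follows.

We thus have $g^{\mathsf T}d\ge c_1E$ and $\Psi(d)\le C_1E$, with $c_1\le1\le C_1$ depending only on $\kappa$. For $g=0$, both hold with $d=0$.

**Descent.** Write $s=g-\nabla J(w)$. Expanding (2) gives:

$$D_h(w+e,w)=\sum_je_j^2\Big(\tfrac12+\tfrac32w_j^2+w_je_j+\tfrac14e_j^2\Big)\tag{31}$$

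For $\mu\le1$, this implies $D_h(w-\mu d,w)\le3\mu^2\Psi(d)$. Also, $\mu s^{\mathsf T}d\le\frac14\|s\|^2+\mu^2\Psi(d)$. With $\mu=c_1/(8\kappa C_1)$, relative smoothness gives:

$$J(w^+)\le J(w)-\tfrac12\mu c_1E+\tfrac14\|s\|^2\tag{32}$$

It remains to compare $E$ with the gap. Take $e=w^o-w$, and use $|w_je_j|\le\frac54w_j^2+\frac15e_j^2$ in (31). Relative strong convexity gives:

$$\begin{aligned}J(w)-J(w^o)&\le s^{\mathsf T}e-\tfrac14\|e\|^2+\sum_j\Big(|g_je_j|-\tfrac14(1+w_j^2)e_j^2-\tfrac1{20}e_j^4\Big)\\&\le\|s\|^2+\sum_j\min\Big(\frac{g_j^2}{1+w_j^2},\,2|g_j|^{4/3}\Big)\le\|s\|^2+2E\end{aligned}\tag{33}$$

Combining (32) and (33), and restoring $\nu$, proves (10) with $c_\kappa=\mu c_1/4$. □

## C. REFERENCES

[1] S. Jegnell and S. Vlaski, "Distributed relatively smooth optimization."

[2] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Mathematics of Operations Research*, 2017.

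[3] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM Journal on Optimization*, 2018.

[4] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Mathematical Programming*, 2022.

[5] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[6] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[7] J. Zhang, T. He, S. Sra, and A. Jadbabaie, "Why gradient clipping accelerates training: A theoretical justification for adaptivity," in *Proc. ICLR*, 2020.

[8] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie, "Convex and non-convex optimization under generalized smoothness," in *Proc. NeurIPS*, 2023.

[9] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," in *Proc. COLT*, 2022.

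[10] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *Journal of Machine Learning Research*, 2014.

[11] M. Belkin, L. Rademacher, and J. Voss, "Eigenvectors of orthogonally decomposable functions," *SIAM Journal on Computing*, 2018.

[12] A. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] H. T. Kung, "New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences," *Journal of the ACM*, 1976.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, 1968.

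[17] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[18] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, 1971.
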